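# CO-STATE ADAPTIVE CRITICS ON WEAKLY COUPLED NOISY NETWORKS: NEAR-OPTIMAL CONTROL WITH A SAMPLE SIZE INDEPENDENT OF THE NETWORK SIZE

Claude

*Autonomous unpublished manuscript*

## Abstract

Critics that learn the co-state were proposed in the expectation that they would cope with many state variables better than critics that learn the cost. We prove this for discounted control of bounded-degree networks of $d$ smooth nonlinear subsystems. Each subsystem has a bounded state, independent noise with a smooth density, and one input, which is added to one state coordinate at quadratic cost. Neither convexity nor contraction is assumed. The coupling must lie below a threshold that is independent of $d$ and of the required accuracy. We show that the optimal co-state depends exponentially little on distant subsystems, and that the co-state iteration converges at a rate independent of $d$. A critic made of local tables and trained on a simulator then gives a controller whose expected cost is within $\varepsilon$ per subsystem of the global optimum. The number of samples is independent of $d$, although our bound is superpolynomial in $1/\varepsilon$. For small $\varepsilon$, any method that sees only values of the total stage cost needs more than $d/2$ samples.

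## 1 Introduction

In dual heuristic programming (DHP) a critic outputs the co-state, an action element outputs the control, and the two are adapted in turn. Werbos [2] advocated this design because one scalar evaluation says little about a plant with many variables, while the co-state gives a separate signal for each variable. Its learning speed has been studied experimentally [3], but we know of no theorem establishing this advantage for nonconvex problems.

Liu and Balakrishnan [1] analyzed DHP for linear quadratic problems. They used one contraction condition on the closed loop Jacobian and another on the derivative of the critic. Later results treat exact value iteration [4], or treat value gradients when discounting is strong compared with the derivatives of the plant [5][6]. With function approximation DHP can diverge [7].

For large networks, the main issue is whether optimal decisions depend only weakly on distant states. This has been proved for linear quadratic problems [8], and it is taken as a hypothesis for nonlinear problems in [9]. For finite networked decision processes, the method of [10] finds approximate stationary points, and that of [11] approaches the global optimum of an entropy-regularized problem.

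In this paper we treat the global optimum of an unregularized, nonconvex problem. The network is weakly coupled and noisy, and each subsystem has one input, as specified in Section 2.1. Both contraction conditions of [1] may fail, and the optimal control may be discontinuous. We prove three results for this class.

- The co-state is local, and its exact iteration converges uniformly in the size $d$ of the network (Theorem 1).
- DHP with local tables reaches any fixed accuracy per subsystem using $O(1)$ simulator samples and $O(d)$ operations (Theorem 2).
- Learning from values of the total cost requires order $d$ samples (Theorem 3).

Theorems 1 and 2 are the main contribution; Theorem 3 is a dimension count. Our action step freezes one variable at a time. This idea comes from the cavity method of Gamarnik, Goldberg and Weber [12] for static problems with finitely many decisions. Our error bound for it has the form of Dobrushin's comparison theorem [13].

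## 2 Background

### 2.1 Optimal Control of a Noisy Network

The subsystems are the $d$ nodes of a connected graph whose degrees are at most $k_0$. Let $N_j$ consist of node $j$ and its neighbors. Node $j$ has a state $x_j\in X=[0,1]^p$, and $\Omega=X^d$.

The first coordinate of each node is *actuated*. We write $x=(\xi,\zeta)$, where $\xi\in[0,1]^d$ collects the actuated coordinates. A control $u\in\mathbb R^d$ moves the state to
$$y=(s,\zeta),\qquad s=\xi+u,$$
and it is admissible if $s\in[0,1]^d$. With time $t$ and discount $0<\gamma<1$, the plant and the cost are
$$x(t+1)=f(y(t))+w(t),\qquad I=E\sum_{t\ge0}\gamma^t\Big[\tfrac12|u(t)|^2+q(y(t))\Big].\tag{1}$$

We make two assumptions throughout.

**(A1)** For a coupling strength $\delta\ge0$,
$$f_j(y)=f_j^0(y_j)+\delta f_j^1(y_{N_j}),\qquad q(y)=\sum_j\big[q_j^0(y_j)+\delta q_j^1(y_{N_j})\big].\tag{2}$$
The functions $f_j^0,f_j^1,q_j^0,q_j^1$ are $C^2$. Their components and their partial derivatives up to order two are bounded by $L\ge1$.

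**(A2)** All scalar components of the noise are independent. They have a $C^2$ density $\rho$ supported in $[-\sigma,\sigma]$, where $\sigma\le1/4$. Each $f_j^0$ takes values in $[2\sigma,1-2\sigma]^p$.

Put $\kappa=\max\rho$ and $Z=[\sigma,1-\sigma]^{pd}$. Our threshold on $\delta$ will imply $3L\delta\le\sigma$. Then $f(\Omega)\subset Z$ and the state stays in $\Omega$. The initial state is $z+w$, where $z\in Z$ is arbitrary and $w$ is a noise vector.

The bound $L$ need not be small. If the actuated components of $f$ are constant, then $s$ is simply the input of a general nonlinear plant with state $\zeta$. The noise in $\xi$ then acts as a random price on that input, seen before the input is chosen.

### 2.2 Dynamic Programming and the Co-state Equation

For a continuous function $U$ on $\Omega$, write $\bar U(z)=E\,U(z+w)$ for $z\in Z$. Starting from $W_0=0$, define
$$V_n(\xi,\zeta)=\min_{s\in[0,1]^d}\Big\{\tfrac12|s-\xi|^2+W_n(s,\zeta)\Big\},\qquad W_{n+1}=q+\gamma\,\bar V_n\circ f.\tag{3}$$

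This iteration contracts the supremum norm by $\gamma$, so $W_n$ and $V_n$ converge uniformly to a fixed pair $W^*,V^*$. By discounted dynamic programming [15], $V^*$ is the minimum cost over all nonanticipating controllers, including centralized ones. A minimizer in Eq. (3) for $W^*$ gives an optimal feedback $u^*$. Ties are always broken lexicographically, which gives Borel selections.

The co-states are $\lambda^n=\nabla W_n$ and $\lambda^*=\nabla W^*$. Since $\rho$ is $C^2$, each $W_n$ and $W^*$ is $C^2$. Each $V_n$ is therefore Lipschitz, and
$$\lambda^{n+1}(y)=\nabla q(y)+\gamma\,Df(y)^T\,E\,\nabla V_n(f(y)+w).\tag{4}$$
At almost every $x$, with $s$ the minimizer in Eq. (3), the envelope theorem gives
$$\nabla_\xi V_n(x)=\xi-s,\qquad \nabla_\zeta V_n(x)=\nabla_\zeta W_n(s,\zeta).\tag{5}$$

### 2.3 Adaptive Critic and Training Procedure

A critic is a bounded Borel vector field $\lambda$ on $\Omega$, with one block $\lambda_j\in\mathbb R^p$ for each node. It need not be a gradient. Let $\lambda_j^a$ be the actuated entry of $\lambda_j$.

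**Action iterations.** Let $\xi^{j\to\tau}$ denote $\xi$ with its $j$th entry replaced by $\tau$. For a set $S$ of free nodes, we define vectors $s^{S,m}(\xi)$, with $\zeta$ held fixed. Put $s^{S,0}(\xi)=\xi$. For $m\ge1$, put $s_j^{S,m}(\xi)=\xi_j$ if $j\notin S$, and for $j\in S$ put
$$s_j^{S,m}(\xi)=\mathop{\rm argmin}_{0\le v\le1}\Big\{\tfrac12(v-\xi_j)^2+\int_0^v\lambda_j^a\big(s^{S\setminus j,\,m-1}(\xi^{j\to\tau}),\zeta\big)\,d\tau\Big\}.\tag{6}$$
The *action of depth $m$* is $s^{S,m}(\xi)-\xi$ with all nodes free.

The stationarity condition of Eq. (6) is the usual optimality equation $u_j=-\lambda_j^a$. The integral chooses among its solutions, allowing for the response of the other nodes.

**Critic.** Fix an integer $r\ge1$, and divide each coordinate into $2^r$ equal intervals. The block $\hat\lambda_j$ is a table indexed by the intervals that contain the coordinates of all nodes within distance $r$ of $j$. Let $B(r)\le(k_0+1)^r$ be the largest number of such nodes. Each table has at most $Q=2^{rpB(r)}$ cells.

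**Training cycle.** Start from $\hat\lambda^0=0$. Given $\hat\lambda^n$, generate $M=4^rQ^2$ independent samples as follows.

1. Draw $y$ uniformly from $\Omega$, and simulate $x=(\xi,\zeta)=f(y)+w$.
2. Compute the action $\hat u$ of depth $r$ at $x$ from $\hat\lambda^n$.
3. Let $\pi$ be $\hat\lambda^n(\xi+\hat u,\zeta)$ with its actuated entries replaced by $-\hat u$, as in Eq. (5).
4. Form the target
$$g=\nabla q(y)+\gamma\,Df(y)^T\pi.\tag{7}$$

Each entry of $\hat\lambda_j^{n+1}$ is the average of $g_j$ over the samples whose $y$ lies in that cell, or zero if there are none. This is a least squares fit. One sample costs one forward and one backward pass through the model, and it is used by all $d$ tables.

## 3 Mathematical Analysis of Convergence and Sample Size

Can Eq. (6) find the global minimum of a nonconvex function of $d$ controls when the critic is inexact? Does repeated minimization build up dependence between distant nodes? How many samples are needed, and could a value critic manage with as few? We take these questions in order.

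Below, $C$ denotes constants that depend only on $p,k_0,L,\rho,\sigma$ and $\gamma$. Vector norms are Euclidean, and blocks of second derivatives carry the operator norm. For $d\times d$ matrices we use
$$\|A\|=\max_i\sum_j2^{{\rm dist}(i,j)}|A_{ij}|.$$
This norm bounds the row sums, and it is submultiplicative by the triangle inequality.

We call a symmetric nonnegative matrix $D$ *small* if $\kappa\|D\|\le1/2$. For such a matrix define
$$G=\kappa\sum_{l\ge0}(\kappa D)^l,\qquad\text{so that}\qquad G=\kappa({\rm Id}+DG),\quad\|G\|\le2\kappa.\tag{8}$$
The matrix $G$ is also symmetric and nonnegative.

### 3.1 Convergence of the Action Iterations

We begin with a single input. For a bounded measurable $\varphi$ on $[0,1]$, let $s_\varphi(\xi)$ be any minimizer of $\frac12(v-\xi)^2+\int_0^v\varphi$ over $v\in[0,1]$. A small change in $\varphi$ can make $s_\varphi$ jump, but only for a small set of $\xi$. The precise statement is a form of the classical $L^1$ contraction for scalar conservation laws. We prove it by the order argument of Crandall and Tartar [14].

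**Claim 1:** For bounded measurable $\varphi$ and $\psi$,
$$\int_{\mathbb R}|s_\varphi(\xi)-s_\psi(\xi)|\,d\xi\le\int_0^1|\varphi-\psi|.\tag{9}$$

**Proof:** The function
$$h_\varphi(\xi)=\max_{0\le v\le 1}\Big\{\xi v-\tfrac12v^2-\int_0^v\varphi\Big\}$$
is convex, and every minimizer $s_\varphi(\xi)$ is a subgradient of it. Outside a countable set, the minimizer is therefore unique and equals $h_\varphi'(\xi)$.

Suppose first that $\varphi\le\psi$. Then $s_\varphi\ge s_\psi$ wherever $s_\varphi$ is unique. Otherwise the move from $s_\varphi$ up to $s_\psi$, which does not increase the objective for $\psi$, would not increase it for $\varphi$ either.

For very negative $\xi$ both minimizers are $0$, and $h_\varphi-h_\psi=0$. For large $\xi$ both are $1$, and $h_\varphi-h_\psi=\int_0^1(\psi-\varphi)$. Integrating $h_\varphi'-h_\psi'$ gives Eq. (9) with equality.

In general, compare both $\varphi$ and $\psi$ with $\min(\varphi,\psi)$ and add the results. ∎

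Now let $J$ be a set of nodes. Let $\xi_k$, $k\in J$, be independent random variables in $[0,1]$ with densities at most $\kappa$. Vectors indexed by $J$ are extended by zero.

**Claim 2:** Let $F\in C^2([0,1]^J)$ satisfy $|\partial_k\partial_lF|\le D_{kl}$ for $k\ne l$, where $D$ is small. Let $s$ minimize $\frac12|s-\xi|^2+F(s)$.

(a) Suppose that Eq. (6) is run with Borel functions $\lambda_k^a$ satisfying $|\lambda_k^a-\partial_kF|\le e_k$. Then
$$E\,|s_j^{J,m}-s_j|\le(Ge)_j+2^{-m}.\tag{10}$$
The last term can be omitted if $m\ge|J|$.

(b) Suppose that $\tilde s$ is the minimizer for a $C^1$ function $\tilde F$ with $|\partial_k\tilde F-\partial_kF|\le e_k$. Then $E|\tilde s_j-s_j|\le(Ge)_j$.

**Proof:** For $S\subset J$, let $s^S(\xi)$ be the minimizer under the constraints $s_k=\xi_k$ for $k\notin S$. We prove Eq. (10) for $s^{S,m}$ and $s^S$ by induction on $m$. The induction covers every $S$ and all fixed values of the entries of $\xi$ outside $S$. The case $m=0$ is immediate.

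Let $j\in S$. Let $N(\tau)$ be the minimum of
$$\tfrac12\sum_{k\in S\setminus j}(s_k-\xi_k)^2+F(s)$$
under the further constraint $s_j=\tau$. The function $N$ is Lipschitz, and by the envelope theorem its derivative equals almost everywhere
$$\psi(\tau)=\partial_jF\big(s^{S\setminus j}(\xi^{j\to\tau})\big).$$
Since $s_j^S$ minimizes $\frac12(\tau-\xi_j)^2+N(\tau)$, it is a choice of $s_\psi(\xi_j)$. Likewise $s_j^{S,m}=s_\varphi(\xi_j)$, where $\varphi$ is the integrand in Eq. (6).

Neither $\varphi$ nor $\psi$ depends on $\xi_j$. We may therefore integrate over $\xi_j$ first and apply Claim 1:
$$\begin{aligned}E|s_j^{S,m}-s_j^S|&\le\kappa\int_0^1E|\varphi(\tau)-\psi(\tau)|\,d\tau\\&\le\kappa e_j+\kappa\sum_{k\in S\setminus j}D_{jk}\int_0^1E\,\big|s_k^{S\setminus j,m-1}(\xi^{j\to\tau})-s_k^{S\setminus j}(\xi^{j\to\tau})\big|\,d\tau.\end{aligned}\tag{11}$$
By the induction hypothesis and Eq. (8), this is at most
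$$\kappa e_j+\kappa(DGe)_j+\kappa\|D\|2^{1-m}\le(Ge)_j+2^{-m}.$$
If $m\ge|S|$, the recursion ends in an empty sum, and no term $2^{-m}$ arises.

For (b), the constrained minimizer $\tilde s_j^S$ is a choice of $s_\varphi(\xi_j)$ with $\varphi(\tau)=\partial_j\tilde F(\tilde s^{S\setminus j}(\xi^{j\to\tau}))$. Hence Eq. (11) holds for $\tilde s$, and we use induction on $|S|$. ∎

The action condition of [1] bounds the whole derivative of the critic in the control directions. Claim 2 bounds only its off-diagonal part and places no condition on $\partial_k^2F$.

### 3.2 Convergence of the Co-state Iterations

A *mixed difference* of a function $N(a,b)$ is an expression
$$N(a,b)-N(a',b)-N(a,b')+N(a',b').$$
It measures the interaction between $a$ and $b$. We next show that minimizing over other variables adds to this interaction only a term of second order in the couplings. The original interaction appears with coefficient one, which is what allows every $\gamma<1$.

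**Claim 3:** Let $J$ and $\xi$ be as in Claim 2. Let $F(a,b,s)$ be $C^2$, with $a,b$ in compact convex sets and $s\in[0,1]^J$. Assume that
$$|\partial_k\partial_lF|\le D_{kl}\ \ (k\ne l),\qquad|\nabla_a\partial_kF|\le\alpha_k,\qquad|\nabla_b\partial_kF|\le\beta_k,$$
where $D$ is small. Assume also that, for every $s$, all mixed differences of $F$ in $(a,b)$ are at most $\Delta_0$ in absolute value. Put
$$N(a,b)=\min_s\big\{\tfrac12|s-\xi|^2+F(a,b,s)\big\}.$$
If $\Gamma,\Gamma'$ are fixed polygonal paths of lengths $\ell,\ell'$, then
$$E\sup_{a,a'\in\Gamma,\ b,b'\in\Gamma'}\big|N(a,b)-N(a',b)-N(a,b')+N(a',b')\big|\le\Delta_0+6\ell\ell'\,\alpha^TG\beta.\tag{12}$$

**Proof:** Divide the paths into $T$ equal arcs, with end points $a_0,\dots,a_T$ and $b_0,\dots,b_T$. Let $s^{\mu,\nu}$ be the minimizer at $(a_\mu,b_\nu)$. Claim 2(b) gives
$$E|s_k^{\mu+1,\nu}-s_k^{\mu,\nu}|\le\frac\ell T(G\alpha)_k,\qquad E|s_k^{\mu,\nu+1}-s_k^{\mu,\nu}|\le\frac{\ell'}T(G\beta)_k.\tag{13}$$

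By minimality, $N(a_\mu,b_{\nu+1})-N(a_\mu,b_\nu)$ lies between the values of
$$F(a_\mu,b_{\nu+1},s)-F(a_\mu,b_\nu,s)$$
at $s=s^{\mu,\nu+1}$ and at $s=s^{\mu,\nu}$. It therefore differs from the value at $s=s^{0,\nu}$ by at most
$$R_\nu=\frac{\ell'}T\sum_k\beta_k\max_\mu\big(|s_k^{\mu,\nu}-s_k^{0,\nu}|+|s_k^{\mu,\nu+1}-s_k^{0,\nu}|\big).$$
Bounding each maximum by a sum of increments and using Eq. (13), we get
$$E\sum_\nu R_\nu\le2\ell\ell'\,\beta^TG\alpha+O(1/T).\tag{14}$$

Now fix $\mu,\mu'$ and $\nu_1<\nu_2$, and put $H(b,s)=F(a_{\mu'},b,s)-F(a_\mu,b,s)$. Up to an error of $2\sum_\nu R_\nu$, the corresponding mixed difference of $N$ equals
$$\begin{aligned}\sum_{\nu=\nu_1}^{\nu_2-1}\big[H(b_{\nu+1},s^{0,\nu})-H(b_\nu,s^{0,\nu})\big]={}&H(b_{\nu_2},s^{0,\nu_2})-H(b_{\nu_1},s^{0,\nu_1})\\&-\sum_{\nu=\nu_1}^{\nu_2-1}\big[H(b_{\nu+1},s^{0,\nu+1})-H(b_{\nu+1},s^{0,\nu})\big].\end{aligned}$$
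For fixed $s$, the function $H$ varies by at most $\Delta_0$ in $b$. Also $|\partial_kH|\le\ell\alpha_k$. The displayed quantity is thus bounded in absolute value by
$$\Delta_0+2\ell\sum_k\alpha_k\sum_{\nu=0}^{T-1}|s_k^{0,\nu+1}-s_k^{0,\nu}|.$$

This bound does not depend on the four chosen indices. By Eq. (13), its mean is at most $\Delta_0+2\ell\ell'\alpha^TG\beta$. Add twice Eq. (14), use the symmetry of $G$, and let $T\to\infty$. The supremum over the grid converges uniformly to that in Eq. (12), because $N$ has a deterministic Lipschitz constant. ∎

We can now state the first main result.

**Theorem 1:** Assume (A1) and (A2), and put $\theta=(1+\gamma)/2$. There are $\delta_0>0$ and $C$, depending only on $p,k_0,L,\rho,\sigma,\gamma$, such that the following holds for all $\delta\le\delta_0$ and all $d$.

(i) If $W$ is $W^*$ or any $W_n$, then for each node $j$,
$$|\nabla_jW|+|\nabla_j^2W|\le C,\qquad\sum_{i\ne j}2^{{\rm dist}(i,j)}\sup_\Omega|\nabla_i\nabla_jW|\le C\delta.\tag{15}$$

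(ii) For each node $j$ and each $n$,
$$\sup_\Omega|\lambda_j^n-\lambda_j^*|\le C\theta^n.\tag{16}$$

**Proof:** For a function $W$ on $\Omega$ or $Z$, we use three quantities.

- $o_j(W)$ is the largest change in $W$ obtained by changing node $j$ alone.
- $\Delta_{ij}(W)$ is the largest absolute mixed difference in nodes $i\ne j$, with the other nodes fixed.
- $D_{ij}(W)=\sup|\nabla_i\nabla_jW|$ for $i\ne j$.

We also need averaged versions for a continuous $U$ on $\Omega$. Fix two values for node $j$, give the other nodes the random values $z+w$, and take the mean absolute change in $U$. Let $\bar o_j(U)$ be the supremum of this mean over the two values and over $z\in Z$. Define $A_{ij}(U)$ in the same way from mixed differences in nodes $i\ne j$. The matrices $\Delta$, $D$ and $A$ are symmetric, and their diagonals are set to zero.

*Step 1: The effect of the noise.* We have
$$\begin{gathered}o_j(\bar U)\le\bar o_j(U),\qquad|\nabla_j\bar U|+|\nabla_j^2\bar U|\le C\bar o_j(U),\\ \Delta_{ij}(\bar U)\le A_{ij}(U),\qquad D_{ij}(\bar U)\le CA_{ij}(U).\end{gathered}\tag{17}$$
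The bounds on $o_j$ and $\Delta_{ij}$ follow by conditioning on the noise at the nodes that change. For the derivative bounds, differentiate the noise density. The differentiated density of a node has integral zero. Inside the integral we may therefore replace $U$ by its difference, or mixed difference, with respect to fixed reference values.

*Step 2: First derivatives.* Let $K_{ij}=1$ if $i\in N_j$, and $K_{ij}=0$ otherwise. Then $\|K\|\le1+2k_0$.

Changing $y_j$ changes $f^0(y)$ only at node $j$, and it changes $\delta f_k^1(y)$ by at most $C\delta K_{kj}$. Hence Eq. (17) gives
$$o_j(\bar U\circ f)\le(1+C\delta)\max_k\bar o_k(U),\qquad|\nabla_j(\bar U\circ f)|\le C\max_k\bar o_k(U).\tag{18}$$

We also have $o_j(V_n)\le o_j(W_n)$. To see this, after changing $x_j$ use $u_j=0$ and keep all other controls. Consequently
$$\max_jo_j(W_{n+1})\le C+\gamma(1+C\delta)\max_jo_j(W_n).$$
For small $\delta$ the factor on the right is at most $\theta$. Thus $o_j(W_n)$ and $o_j(V_n)$ are bounded by $C$ for all $n$. By Eqs. (17) and (18), so are $\nabla_j\bar V_n$, $\nabla_j^2\bar V_n$ and $\nabla_jW_n$.

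*Step 3: Interactions created by the plant.* Write $A=A(V_n)$, and suppose that $\|A\|\le1$. Let $P_{kl}=\sup|\nabla_k\nabla_l\bar V_n|$, with the diagonal included. Steps 1 and 2 give $\|P\|\le C$.

By the chain rule and Eq. (2), $|\nabla_j^2W_{n+1}|\le C$, and for $i\ne j$,
$$D_{ij}(W_{n+1})\le CA_{ij}+C\delta\,(K^2+KPK)_{ij}.\tag{19}$$
For mixed differences we have the sharper bound
$$\Delta_{ij}(W_{n+1})\le\gamma A_{ij}+C\delta\,(K^2+KPK)_{ij}.\tag{20}$$

To prove it, take the four points $y^{00},y^{10},y^{01},y^{11}$ of a mixed difference in nodes $i$ and $j$, and put $z=f(y^{00})$. Write
$$f(y^{10})=z+a+a',\qquad f(y^{01})=z+b+b',$$
where $a,b$ are the increments of $f^0$ and $a',b'$ are those of $\delta f^1$. Then $a$ is supported on node $i$, and $b$ on node $j$. Moreover $|a'_k|\le C\delta K_{ki}$ and $|b'_k|\le C\delta K_{kj}$.

At node $k$, the point $f(y^{11})$ differs from $z+a+a'+b+b'$ by at most $C\delta K_{ki}K_{kj}$. Replacing one point by the other changes $\bar V_n$ by at most $C\delta(K^2)_{ij}$.

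After this replacement, the mixed difference of $\bar V_n$ is the sum of four mixed differences over parallelograms. Their sides are $(a,b)$, $(a',b)$, $(a,b')$ and $(a',b')$. All of them lie in $Z$, because $3L\delta\le\sigma$. The first contributes at most $\Delta_{ij}(\bar V_n)\le A_{ij}$. Each of the others contributes at most $C\delta(KPK)_{ij}$, by integrating the Hessian. Finally $\Delta_{ij}(q)\le C\delta(K^2)_{ij}$. This proves Eq. (20).

*Step 4: Interactions created by minimization.* Suppose that $D=D(W_{n+1})$ is small. We show that
$$A_{ij}(V_{n+1})\le\Delta_{ij}(W_{n+1})+C\,(DGD)_{ij}.\tag{21}$$

Fix states $a,a'$ for node $i$ and $b,b'$ for node $j$. Condition on the unactuated coordinates of the other nodes. Let $N$ be the minimum of $W_{n+1}$ plus the control cost over the controls of those other nodes. We regard $N$ as a function of $(y_i,y_j)$.

Let $(v,h')$ be the optimal value of $(y_i,y_j)$ at $(a,b')$, and let $(v',h)$ be the optimal value at $(a',b)$. Then $(v,h)$ is admissible at $(a,b)$, and $(v',h')$ is admissible at $(a',b')$. This exchange preserves the total control cost at nodes $i$ and $j$. Writing $V=V_{n+1}$, we obtain
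$$V(a,b)+V(a',b')-V(a,b')-V(a',b)\le N(v,h)+N(v',h')-N(v,h')-N(v',h).$$
Interchanging $b$ and $b'$ gives a bound for the opposite sign.

The points reachable from $a$ or $a'$ by a control form two unit segments. They lie on one fixed path in $X$ of length at most $2+\sqrt p$, and the same is true for $b$ and $b'$. Claim 3, with $\alpha_k=D_{ik}$ and $\beta_k=D_{jk}$, now gives Eq. (21).

*Step 5: Proof of (i).* Suppose that $\|A(V_n)\|\le\eta\le1$. By Eq. (19), $\|D(W_{n+1})\|\le C(\eta+\delta)$, so this matrix is small when $\eta+\delta$ is small enough. Eqs. (20) and (21) then give a constant $C_1$ such that
$$\|A(V_{n+1})\|\le\gamma\eta+C_1\delta+C_1(\eta+\delta)^2.$$
Take $\eta=2C_1\delta/(1-\gamma)$. For small $\delta$ the right side is at most $\eta$. Since $V_0=0$, the bound $\|A(V_n)\|\le\eta$ holds for every $n$. This proves Eq. (15) for $W_n$.

The bounds on $o_j(V_n)$ and $A(V_n)$ pass to the uniform limit $V^*$. Applying Steps 1–3 to $V^*$ proves Eq. (15) for $W^*$.

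*Step 6: Proof of (ii).* Put $\omega_n=\max_j\bar o_j(V^*-V_n)$ and $H=W^*-W_{n+1}$. By Eq. (18),
$$o_j(H)\le\gamma(1+C\delta)\omega_n,\qquad|\nabla_kH|\le C\omega_n.\tag{22}$$

Fix a node $j$, and condition on the unactuated coordinates of the other nodes. Apply Claim 3 to $F=W_{n+1}+aH$, with $a\in[0,1]$ and $b=y_j$. We may take
$$D=D(W^*)+D(W_{n+1}),\qquad\alpha_k=C\omega_n,\qquad\beta_k=D_{jk},\qquad\Delta_0=o_j(H).$$
By (i), this $D$ is small once $\delta_0$ is small enough.

For a given $x_j$, the difference $V^*-V_{n+1}$ lies between the extreme values of $N(1,\cdot)-N(0,\cdot)$ on the segment reachable from $x_j$. Its change between two values of $x_j$ is therefore bounded by the supremum in Eq. (12), with $\Gamma=[0,1]$ and $\Gamma'$ a path as in Step 4. Hence
$$\omega_{n+1}\le\gamma(1+C\delta)\omega_n+C\|DG\|\,\omega_n\le(\gamma+C\delta)\,\omega_n.$$
Decrease $\delta_0$ so that this factor is at most $\theta$. Since $\omega_0\le C$, Eq. (22) gives Eq. (16) for $n\ge1$. The case $n=0$ follows from (i). ∎

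### 3.3 Discussion of the Assumptions

The averaging over the noise is essential. Take $f$ constant, put $v_j=s_j-\frac12$, and let
$$q=-\sum_jv_j^2-\delta\sum_{\{i,j\}\text{ an edge}}v_iv_j,\qquad\delta>0.$$
Suppose that $\xi_j=\frac12$ for all $j\ne1$. The optimal $s$ is then $(1,\dots,1)$ if $\xi_1>\frac12$, and $(0,\dots,0)$ if $\xi_1<\frac12$. However weak the coupling is, an arbitrarily small change at one node reverses every control. Thus neither $u^*$ nor $\nabla V^*$ is uniformly local, although the averaged co-state $\lambda^*$ is.

Some restriction on the coupling is also needed. On a graph of degree three, take $f$ constant and
$$q=\Lambda\sum_{\{i,j\}\text{ an edge}}\big[s_is_j+(1-s_i)(1-s_j)\big].$$
Rounding each $s_j$ independently to $1$ with probability $s_j$, and otherwise to $0$, leaves $q/\Lambda$ edges uncut on average. The control cost of one step is at most $d/2$. A controller within $\varepsilon d$ of optimal therefore gives a cut whose expected size is within $(\varepsilon+\frac12)d/\Lambda$ of the maximum.

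On these graphs it is NP-hard to approximate the maximum cut within some constant factor [16]. For large $\Lambda$, no randomized polynomial time method can have the cost guarantee proved below, unless ${\rm NP}\subset{\rm BPP}$.

### 3.4 Guaranteed Near-Optimality of the Successive Training

**Theorem 2:** Assume (A1), (A2) and $\delta\le\delta_0$, and let $0<\varepsilon<1/2$. There are integers $n,r\le C\log(1/\varepsilon)$, independent of $d$, with the following property. After $n$ cycles of Section 2.3, the critic $\hat\lambda^n$ and its action $\hat u$ of depth $r$ satisfy, for every node $j$ and every $z\in Z$,
$$E\sup_\Omega|\hat\lambda_j^n-\lambda_j^*|\le\varepsilon,\qquad E\,|\hat u_j(z+w)-u_j^*(z+w)|\le\varepsilon,\tag{23}$$
$$E\,I(\hat u)-I(u^*)\le\varepsilon d.\tag{24}$$
The expectations include the training samples. The total number of samples is
$$n\,4^{\,r(pB(r)+1)},\tag{25}$$
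which is bounded independently of $d$. For fixed $\varepsilon$, training and each evaluation of $\hat u$ take $O(d)$ operations. Here an evaluation of a local function in Eq. (2), or of its derivative, counts as one operation.

**Proof:** Put $e_j=\sup_\Omega|\hat\lambda_j^n-\lambda_j^n|$ and $\epsilon_n=\max_jE\,e_j$. We condition on $\hat\lambda^n$ and bound the three errors in the next cycle. The matrix $D=D(W_n)$ is deterministic and small.

*Bias of the targets.* Fix $y$, and condition on the noise in the unactuated coordinates. By Claim 2(a), the action used in the target differs from the minimizing action in Eq. (3), at node $k$, by at most
$$v_k=(Ge)_k+2^{-r}$$
in the mean. Eqs. (5) and (15) then give
$$E\,|\pi_k-\nabla_kV_n(x)|\le e_k+Cv_k+(Dv)_k.$$
Comparing Eq. (7) with Eq. (4), we obtain
$$\big|E[g_j\mid y]-\lambda_j^{n+1}(y)\big|\le C\sum_{k\in N_j}\big(e_k+v_k+(Dv)_k\big).\tag{26}$$
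The right side does not depend on $y$. It is affine in $e$ with deterministic coefficients, and its mean over the earlier cycles is at most $C(\epsilon_n+2^{-r})$.

*Approximation by a table.* By Eq. (15), $\lambda_j^{n+1}$ varies by at most $C2^{-r}$ over a cell. Indeed, the coordinates within distance $r$ of $j$ vary by at most $2^{-r}$, and all the other nodes together contribute at most $C\delta2^{-r}$.

*Sampling error.* Since $|g_j|\le C(1+\max_k\sup|\hat\lambda_k^n|)$, induction shows that each $g_j$ in this cycle is bounded by $C^{n+1}$. Suppose that a cell receives $c\ge0$ samples. The mean square distance of its entry from the conditional mean of $g_j$ on that cell is at most $2C^{2n+2}/(1+c)$.

The count $c$ is binomial with success probability at least $1/Q$, so $E[1/(1+c)]\le Q/M$. We bound the largest squared error in a table by the sum over its cells. The mean of the largest error is then at most
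$$\sqrt2\,C^{n+1}Q/\sqrt M=\sqrt2\,C^{n+1}2^{-r}.$$

Adding the three errors gives $\epsilon_{n+1}\le C\epsilon_n+C^{n+1}2^{-r}$, with $\epsilon_0=0$. Hence $\epsilon_n\le C_2^n2^{-r}$ for a constant $C_2$. Put $e_j^*=\sup_\Omega|\hat\lambda_j^n-\lambda_j^*|$. By Theorem 1(ii),
$$\max_jE\,e_j^*\le C_2^n2^{-r}+C\theta^n.\tag{27}$$

Next apply Claim 2(a) to $W^*$, with $G$ formed from $D(W^*)$. Given the trained critic, for every $z\in Z$,
$$E\,|\hat u_j(z+w)-u_j^*(z+w)|\le(Ge^*)_j+2^{-r}.\tag{28}$$

Telescoping Bellman's equation along the trajectory of $\hat u$ gives
$$I(\hat u)-I(u^*)=\sum_{t\ge0}\gamma^tE\Big[\tfrac12|\hat u(x(t))|^2+W^*(y(t))-V^*(x(t))\Big].$$
By Eq. (15) and the bound $|u_j|\le1$, the bracket is at most $C\sum_j|\hat u_j-u_j^*|$, evaluated at $x(t)$. Given the past, $x(t)$ has the form $z+w$, so Eq. (28) applies.

The left sides of Eq. (23), and the left side of Eq. (24) divided by $d$, are therefore all at most $C(C_2^n2^{-r}+\theta^n)$. We make this at most $\varepsilon$ by choosing first $n$ and then $r$, both of order $\log(1/\varepsilon)$. The number of samples is $nM$, which is Eq. (25).

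It remains to count operations. The integrand of Eq. (6) depends on $\tau$ only through table lookups, so it is constant on each of the $2^r$ intervals. Its values require at most $2^rB(r)$ scalar actions of depth $m-1$. The resulting piecewise quadratic function is minimized exactly. The work for one component $\hat u_j$ is thus bounded independently of $d$. So are the size of a table and the work for one block of Eq. (7). ∎

On a lattice of dimension $\nu$, Eq. (25) is $\exp\big(O(\log^{\nu+1}(1/\varepsilon))\big)$. On a general graph of bounded degree it is $\exp(\varepsilon^{-O(1)})$.

### 3.5 Comparison with Value Critics

A *value learner* is any randomized procedure that knows the whole problem except $q$. It may obtain the exact value $q(y)$ at adaptively chosen points, and it then outputs a feedback. This includes heuristic dynamic programming with any critic architecture, because its scalar targets can be computed from these values. It does not include methods that observe the local terms of $q$ separately.

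**Theorem 3:** Let $\varepsilon\le10^{-6}$ and $\delta\le\delta_0$. A value learner that achieves Eq. (24) on every problem satisfying (A1) and (A2) must use more than $d/2$ samples in the worst case. For fixed $\varepsilon$, $O(d)$ samples suffice.

**Proof:** Let every component of $f$ equal $\frac12$, and let $q(y)=\frac14c^Ts$ with $c\in[-1,1]^d$ unknown. The states do not depend on the controls, and $u^*=-c/4$ is admissible and optimal. The excess cost of a feedback $u$ is at least $\frac12E|u(x(0))+c/4|^2$.

The learner can form the estimate $\hat c=-4E\,u(x(0))$, where the mean is over the initial noise. By Jensen's and Markov's inequalities, Eq. (24) implies that for every $c$,
$$\Pr\{|\hat c-c|^2\le ad\}\ge\tfrac12,\qquad a=64\varepsilon.\tag{29}$$

Suppose that at most $d/2$ samples are used. Each sample is a linear measurement of $c$. First let $c$ be standard Gaussian, extending the learner arbitrarily to answers that cannot arise from the cube. Given the answers and the learner's randomness, $c$ is standard Gaussian on an affine subspace of dimension at least $d/2$. Hence
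$$\Pr\{|\hat c-c|^2\le ad\}\le e^{d/2}\,E\,e^{-|\hat c-c|^2/(2a)}\le e^{d/2}(1+1/a)^{-d/4}\le e^{d/2}a^{d/4}.$$

The uniform density on $[-1,1]^d$ is at most $(\pi e/2)^{d/2}$ times the Gaussian density. For uniform $c$, the probability is therefore at most
$$\big(e\sqrt{\pi/2}\,a^{1/4}\big)^d<\tfrac12.$$
This contradicts Eq. (29).

For the upper bound, replace $\nabla q(y)$ in Eq. (7) by difference quotients of step $2^{-r}$, directed into $\Omega$. This uses $pd+1$ values per target and adds $C2^{-r}$ to Eq. (26). The rest of the proof of Theorem 2 is unchanged. ∎

## 4 Conclusions

We have studied discounted control of weakly coupled noisy networks with one input per subsystem. Noise lets the action iteration approach the global minimizer even when the critic is inexact. It also keeps the co-state local through any number of Bellman steps. As a result, a co-state critic reaches any fixed accuracy per subsystem with a number of samples independent of the network size. For small tolerances, learning from values of the total cost needs a number proportional to that size.

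The coupling threshold is not optimized, and the sample bound is superpolynomial in $1/\varepsilon$. The critic consists of tables, and training is stopped after a prescribed number of cycles. Polynomial dependence on the accuracy, multilayer critics, and subsystems with several strongly coupled inputs are not covered.
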